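\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=1.0in, bottom=1.0in, left=1.2in, right=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\hat{\mathcal{R}}_n}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
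\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ta}{\tilde{\bm{a}}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof of Gradient Descent\\
for a Deep Neural Network Model with Skip-connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the theorem of E, Ma, Wang and Wu that gradient descent (GD) trains a sufficiently deep network with skip-connections to zero empirical risk at an exponential rate. The hidden layers are collected into one fixed-point equation, which is a contraction near the initialization. It follows that the network is a random feature model plus a remainder with a small Lipschitz constant. This one estimate replaces the layer-by-layer analysis of forward and backward propagation. The rate is the same, the condition on the depth is weaker, and the activation need only be Lipschitz. The same estimate yields stronger forms of the accompanying theorems on generalization, on closeness to the random feature model and on discrete time. A normalization of the kernel in the original statement is corrected for non-homogeneous activations.
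\end{abstract}

\section{Introduction}
We study two questions about gradient descent (GD) for very deep networks of fixed width:
\begin{enumerate}
\item How much must be known about propagation through the layers in order to prove that GD reaches zero training error?
\item How much more is needed to control the population risk along the GD path?
\end{enumerate}
The setting is the model with skip-connections of E, Ma, Wang and Wu \cite{emww}, whose main theorem states that GD converges exponentially fast once the network is deep enough. For the first question, we show that one contraction estimate for the vector of all hidden neurons is sufficient. For the second, we show that nothing more about the network is needed: what remains is linear least squares.

For wide networks, convergence of GD was established in \cite{du,dudeep,als} by keeping a Gram matrix non-degenerate during training. Abstract versions of the argument were given in \cite{os,os2,cob}. They take bounds on the Jacobian of the model as hypotheses, and for a deep narrow network those bounds are the main difficulty. Nguyen \cite{nguyen} found a simple proof for deep ReLU networks that relies on the Lipschitz property of the activation, but it needs a layer at least as wide as the sample size. Other residual models have been treated under a linear parametrization \cite{bpv}, with width proportional to the sample size \cite{mwsb}, or with a smooth activation, nearly orthogonal inputs and a small initial loss \cite{crx}. Chizat \cite{chizat} showed that depth acts as width in general ResNets over a fixed number of GD steps. These results do not contain the theorem of \cite{emww}, and we know of no proof of it other than the original one.

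\subsection{The motivation}
The proof in \cite{emww} confines each weight of each layer to a neighborhood of size $O(1/L)$, where $L$ is the depth. It solves a coupled recursion for the forward pass (Proposition 4.1 there) and another for the backward pass (Proposition 4.2). It then bounds four families of gradients from above (Lemma 4.3), controls the change of a Gram matrix (Lemmas 4.5 and 4.6), and checks that no weight leaves its neighborhood.

These steps become unnecessary if the layers are never separated. The vector $\bg$ of all hidden neurons satisfies
\[
\bg=\sigma(B\bx+W\bg),\qquad f=\ba^T\bg ,
\]
where the matrix $W$ holds all interactions between layers. Our observation is that for this architecture $W$ vanishes at the initialization and is $2$-Lipschitz in the parameters nearby, \emph{whatever the depth}. Hence $\|W\|\le 1/2$ on a Euclidean ball, and subtracting the equations for two sets of parameters controls all layers at once. GD stays in the ball because its path is short.

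The tools are known. Writing a feedforward network as a triangular fixed-point equation is taken from El Ghaoui et al.\ \cite{elghaoui}. Contraction estimates for such equations were used to prove convergence of GD for wide implicit networks in \cite{gao,ling}. Bounding the length of the path by the decrease of the residual is an idea of {\L}ojasiewicz \cite{loj}, applied to over-parametrized least squares by Oymak and Soltanolkotabi \cite{os}. The comparison with a random feature model comes from \cite{emww}.

\subsection{Our contribution}
Let $\lambda_n$ be the smallest eigenvalue of the normalized kernel matrix of the data.
\begin{itemize}
\item We prove the main theorem \cite[Theorem 3.2]{emww} with the same rate, and with the requirement $L\gtrsim\lambda_n^{-3}$ relaxed to $L\gtrsim\lambda_n^{-3/2}$. The proof is in Sections~\ref{sec:landscape} and~\ref{sec:opt}. It has no induction over layers, no backward recursion and no Gram matrix other than the initial one. The only outside result it uses is McDiarmid's inequality.
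\item As by-products we obtain the other theorems of \cite{emww} on this network in stronger forms (Sections~\ref{sec:gen} and~\ref{sec:discrete}). The GD path follows the random feature GD path for all time, generalization needs no early stopping, and the learning rate may be of order $1/L$ instead of $\lambda_n/L$.
\end{itemize}

\section{Preliminaries}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. A set of parameters $\Theta$ is regarded as the vector of all its entries. The uniform distribution on the unit sphere $\Sp$ is $\pi_0$. Constants hidden by $\lesssim$ are absolute. For $\delta\in(0,1)$ we put $c(\delta)=1+\sqrt{2\ln(1/\delta)}$.

\subsection{Problem setup}
The data are $\bx_1,\dots,\bx_n\in\Sp$ with labels $|y_i|\le1$, and the empirical risk is
\[
\hR(\Theta)=\frac1{2n}\sum_{i=1}^n\big(f(\bx_i;\Theta)-y_i\big)^2 .
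\]

\subsubsection*{The network}
Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$, acting entrywise. Let $m\ge1$ be arbitrary and $N=L-1$. The model of \cite{emww} starts from $\bz^{(1)}=\bx$, $y^{(1)}=0$ and computes, for $l=1,\dots,N$,
\begin{equation}\label{eq:net}
\begin{gathered}
\bg^{(l)}=\sigma\big(B^{(l)}\bz^{(l)}+\br^{(l)}y^{(l)}\big),\\
\bz^{(l+1)}=\bx+C^{(l)}\bg^{(l)},\qquad
y^{(l+1)}=y^{(l)}+(\ba^{(l)})^T\bg^{(l)} .
\end{gathered}
\end{equation}
The output is $f(\bx;\Theta)=y^{(L)}$. Here $\ba^{(l)},\br^{(l)}\in\RR^m$, $B^{(l)}\in\RR^{m\times d}$ and $C^{(l)}\in\RR^{d\times m}$. Dropping the layer index means stacking the layers, so that $\ba,\br,\bg\in\RR^{mN}$ and $B\in\RR^{mN\times d}$. All of $\Theta=(\ba,B,C,\br)$ is trained.

\subsubsection*{Gradient descent}
Gradients are computed by the chain rule. Where $\sigma$ is not differentiable, any number in $[-1,1]$ may serve as $\sigma'$. A \emph{GD path} is a locally absolutely continuous curve with
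\begin{equation}\label{eq:flow}
\frac{d\Theta_t}{dt}=-\nabla\hR(\Theta_t)\qquad\text{for almost every }t .
\end{equation}
Our statements hold for every GD path, so uniqueness is not needed.

\paragraph*{Initialization}
We start from $\Theta_0=(0,B_0,0,0)$. The rows of $B_0$ are $\bw_j^T/\sqrt m$, where $\bw_1,\dots,\bw_{mN}$ are independent with law $\pi_0$. In particular $\|B_0^{(l)}\|_F=1$.

\subsection{Assumption on the input data}
The kernel defined by this initialization is
\begin{equation}\label{eq:kernel}
k(\bx,\bx')=\EE_{\bw\sim\pi_0}\big[\phi_{\bw}(\bx)\phi_{\bw}(\bx')\big],
\qquad \phi_{\bw}(\bx)=\sqrt m\,\sigma\big(\bw^T\bx/\sqrt m\big).
\end{equation}
Let $K$ be the $n\times n$ matrix with entries $k(\bx_i,\bx_j)/n$.

\begin{assumption}
$\lambda_n:=\lambda_{\min}(K)>0$.
\end{assumption}

Since $|\phi_{\bw}|\le1$, we have $\lambda_n\le1/n$.

\begin{remark}\label{rem:kernel}
In \cite{emww} the kernel is printed as $k_0(\bx,\bx')=\EE[\sigma(\bw^T\bx)\sigma(\bw^T\bx')]$. This equals $k$ if $m=1$ or if $\sigma$ is positively homogeneous, as ReLU is. In the remaining cases the statement must be read with $k$. The proof in \cite{emww} uses that $K$ is the mean of the initial Gram matrix, which is what \eqref{eq:kernel} says, and with $k_0$ the theorem can fail. For example, take $\sigma(u)=\max\{u-\frac12,0\}$, $m=5$, $n=1$ and $y_1=1$. Then $k_0(\bx_1,\bx_1)>0$, but all initial pre-activations are at most $5^{-1/2}<\frac12$. So $\hR=\frac12$ near $\Theta_0$, and GD does not move at any depth.
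\end{remark}

\section{The main results}
All our results assume that the depth satisfies
\begin{equation}\label{eq:depth}
L\ge\max\Big\{\frac{3000}{\lambda_n^{3/2}},\ \frac{24\,c(\delta)^2}{m\lambda_n^2}\Big\}.
\end{equation}

\begin{theorem}[Optimization]\label{thm:opt}
Let $\delta\in(0,1)$ and assume \eqref{eq:depth}. With probability at least $1-\delta$ over $\Theta_0$,
\[
\hR(\Theta_t)\le e^{-L\lambda_nt/2}\,\hR(\Theta_0)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

Since $\lambda_n\le1$ and $c(\delta)^2\le2+4\ln(1/\delta)$, condition \eqref{eq:depth} holds whenever
\[
L\ge3000\max\{\lambda_n^{-2}\ln(n^2/\delta),\lambda_n^{-3}\}.
\]
This is the hypothesis of \cite[Theorem 3.2]{emww}, and the conclusions are identical.

For generalization, let the $\bx_i$ be independent with law $\rho$, let $y_i=f^*(\bx_i)$, and define the population risk by $\cR(\Theta)=\frac12\|f(\cdot;\Theta)-f^*\|_{L^2(\rho)}^2$.

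\begin{assumption}\label{ass:target}
The target $f^*$ lies in the reproducing kernel Hilbert space $\cH_k$ of $k$, and $|f^*|\le1$ holds $\rho$-almost surely. We write $\gamma=\max\{1,\|f^*\|_{\cH_k}\}$.
\end{assumption}

\begin{theorem}[Generalization]\label{thm:gen}
Let Assumption~\ref{ass:target} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$ the sample has the following property. For every $L$ satisfying \eqref{eq:depth}, with probability at least $1-2\delta$ over $\Theta_0$,
\[
\cR(\Theta_t)\lesssim\frac1{\lambda_n^4L^2}+\frac{\gamma^2}{Lt}+\frac{c(\delta)\gamma^2}{\sqrt n}
\qquad\text{for all }t>0 .
\]
\end{theorem}

If $L\ge\lambda_n^{-3}$, the first term is at most $n^{-2}$ and is absorbed by the third. This gives the next statement.

\begin{corollary}[No early stopping]\label{cor:gen}
If in addition $L\ge\lambda_n^{-3}$, then on the same event $\cR(\Theta_t)\lesssim c(\delta)\gamma^2/\sqrt n$ for all $t\ge\sqrt n/L$.
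\end{corollary}

Replacing $\delta$ by $\delta/3$ changes only constants, and $\gamma$ is at most the quantity $\gamma(f^*)$ of \cite{emww}. So these two results contain Theorem 3.4 and Corollary 3.5 of \cite{emww}, which concern $t\le1$ and $t=\sqrt n/L$. The probability over the sample is left implicit there; it enters through the Rademacher bound.

\section{Landscape around the initialization}\label{sec:landscape}
\begin{definition}
We work in the ball $\cB=\{\Theta:\|\Theta-\Theta_0\|<\tau\}$, with the constants
\[
\mu=\sqrt{\lambda_nL/2},\qquad \tau=\frac2\mu,\qquad
\eps=27\tau^2\sqrt L=\frac{216}{\lambda_n\sqrt L}.
\]
\end{definition}
We have $\tau^2=8/(\lambda_nL)$ and $\eps/\mu=216\sqrt2/(\lambda_n^{3/2}L)$. So the first condition in \eqref{eq:depth} gives
\begin{equation}\label{eq:small}
L^{-1/2}\le\tau\le\tfrac14,\qquad \eps\le\mu/9 .
\end{equation}

\subsection{Stability of all layers at once}
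Eliminating $\bz^{(l)}$ and $y^{(l)}$ from \eqref{eq:net} gives
\begin{equation}\label{eq:fixed}
\bg=\sigma(B\bx+W\bg),\qquad f(\bx;\Theta)=\ba^T\bg,
\end{equation}
where the matrix $W=W(\Theta)$ acts on $\bv\in\RR^{mN}$ by
\begin{equation}\label{eq:W}
(W\bv)^{(l)}=B^{(l)}C^{(l-1)}\bv^{(l-1)}+\br^{(l)}\sum_{j<l}(\ba^{(j)})^T\bv^{(j)},
\qquad (W\bv)^{(1)}=0 .
\end{equation}
At $\Theta_0$ we have $W=0$ and $\bg=\bg_0:=\sigma(B_0\bx)$, with $\|\bg_0^{(l)}\|\le1$ and $\|\bg_0\|\le\sqrt L$. We split the output as
\[
f(\bx;\Theta)=\ba^T\bg_0(\bx)+Q(\bx;\Theta),\qquad Q=\ba^T(\bg-\bg_0).
\]
The following proposition is the only estimate on the network in this paper.

\begin{proposition}\label{pro:key}
For every $\bx\in\Sp$, the function $Q(\bx;\cdot)$ is $\eps$-Lipschitz on $\cB$, and $\|\nabla Q(\bx;\cdot)\|\le\eps$ there.
\end{proposition}

\begin{proof}
Let $\Theta,\Theta'\in\cB$ and $h=\|\Theta-\Theta'\|$. Primes mark quantities at $\Theta'$. The matrix $B^{(l)}C^{(l-1)}$ changes in norm by at most
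\[
(1+\tau)\|(C-C')^{(l-1)}\|_F+\tau\|(B-B')^{(l)}\|_F ,
\]
and this sequence, indexed by $l$, has Euclidean norm at most $(1+2\tau)h$. The second term of \eqref{eq:W} is given by a block triangular part of $\br\ba^T$, which changes in Frobenius norm by at most $2\tau h$. Hence
\begin{equation}\label{eq:dW}
\|(W-W')\bv\|\le(1+2\tau)h\max_l\|\bv^{(l)}\|+2\tau h\|\bv\| .
\end{equation}
Since $\tau\le\frac14$ and $W(\Theta_0)=0$, it follows that
\[
\|W-W'\|\le2h,\qquad \|W\|\le\tfrac12,\qquad
\|(W-W')\bg_0\|\le\big(\tfrac32+2\tau\sqrt L\big)h .
\]
Now subtract the equations \eqref{eq:fixed} for $\Theta$ and $\Theta'$:
\begin{align*}
\|\bg-\bg'\|&\le\|(B-B')\bx\|+\|(W-W')\bg'\|+\|W(\bg-\bg')\|\\
&\le\big(\tfrac52+2\tau\sqrt L+2\|\bg'-\bg_0\|\big)h+\tfrac12\|\bg-\bg'\| .
\end{align*}
Absorbing the last term and using $\tau\sqrt L\ge1$, we get
\begin{equation}\label{eq:dg}
\|\bg-\bg'\|\le\big(9\tau\sqrt L+4\|\bg'-\bg_0\|\big)h .
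\end{equation}
The case $\Theta'=\Theta_0$ shows that $\|\bg-\bg_0\|\le9\tau^2\sqrt L$ throughout $\cB$. With this, \eqref{eq:dg} gives $\|\bg-\bg'\|\le18\tau\sqrt L\,h$, and so
\[
|Q-Q'|\le\|\ba-\ba'\|\,\|\bg-\bg_0\|+\|\ba'\|\,\|\bg-\bg'\|\le27\tau^2\sqrt L\,h=\eps h .
\]

For differentiable $\sigma$ the gradient bound follows. In general, let a dot denote the chain-rule derivative in a direction of norm $h$. Then $\dot\bg=S(\dot B\bx+\dot W\bg+W\dot\bg)$ with $S$ diagonal and $\|S\|\le1$. As $W$ is a polynomial in $\Theta$, the bound \eqref{eq:dW} holds for $\dot W$. The lines above then give $\|\dot\bg\|\le18\tau\sqrt L\,h$ and $|\dot Q|\le\eps h$.
\end{proof}

\subsection{Bounding the gradient}
Let $\by$ and $\bq(\Theta)$ be the vectors with entries $y_i/\sqrt n$ and $Q(\bx_i;\Theta)/\sqrt n$. Let $A$ be the matrix with rows $\bg_0(\bx_i)^T/\sqrt n$. Then
\begin{equation}\label{eq:residual}
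\hR=\tfrac12\|\be\|^2,\qquad \be=\be(\Theta)=A\ba-\by+\bq(\Theta).
\end{equation}
The map $\bq$ is $\eps$-Lipschitz on $\cB$, and $\|\be(\Theta_0)\|=\|\by\|\le1$. To bound $A$ from below we use a standard concentration inequality (see e.g.\ \cite{rr}), proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_M$ be i.i.d.\ in a separable Hilbert space, with $\|X_j\|\le b$. With probability at least $1-\delta$, their average is within $b\,c(\delta)/\sqrt M$ of $\EE X_1$.
\end{lemma}

The matrix $AA^T/N$ is the average of the $mN$ i.i.d.\ matrices $\big(\phi_{\bw_j}(\bx_i)\phi_{\bw_j}(\bx_{i'})/n\big)_{i,i'}$. Each has mean $K$ and Frobenius norm at most $1$. Since $N\ge2L/3$, the second condition in \eqref{eq:depth} gives $c(\delta)/\sqrt{mN}\le\lambda_n/4$. So with probability at least $1-\delta$ we have $AA^T/N\succeq K-\frac{\lambda_n}4I\succeq\frac34K$, and therefore
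\begin{equation}\label{eq:gram}
AA^T\succeq\tfrac L2K\succeq\mu^2I .
\end{equation}
Below we also regard $A^T\be$ as a vector in parameter space, with zero components in $B$, $C$ and $\br$.

\begin{lemma}\label{lem:grad}
Assume \eqref{eq:gram}. Let $\Theta,\Theta'\in\cB$, and evaluate $\be$ and $\nabla\hR$ at $\Theta$. Then
\begin{gather}
\|\nabla\hR-A^T\be\|\le\eps\|\be\|,\label{eq:g1}\\
\|\nabla\hR\|\ge\tfrac89\mu\|\be\|,\label{eq:g2}\\
\langle\be,\be(\Theta')-\be\rangle\le\langle\nabla\hR,\Theta'-\Theta\rangle+\tfrac14\|\nabla\hR\|\,\|\Theta'-\Theta\| .\label{eq:g3}
\end{gather}
\end{lemma}

\begin{proof}
We have $\nabla\hR-A^T\be=n^{-1/2}\sum_ie_i\nabla Q(\bx_i;\Theta)$, so \eqref{eq:g1} follows from Proposition~\ref{pro:key}. Then \eqref{eq:g2} holds because $\|A^T\be\|\ge\mu\|\be\|$ and $\eps\le\mu/9$. By \eqref{eq:residual} and \eqref{eq:g1}, the two inner products in \eqref{eq:g3} differ by at most $2\eps\|\be\|\,\|\Theta'-\Theta\|$, and $2\eps\|\be\|\le\frac14\|\nabla\hR\|$ by \eqref{eq:g2}.
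\end{proof}

\section{Optimization}\label{sec:opt}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Assume \eqref{eq:gram}, which has probability at least $1-\delta$. Write $\be_t=\be(\Theta_t)$, and let $t_0$ be the first time at which $\Theta_t\notin\cB$. Before $t_0$, the curve $\be_t$ is locally absolutely continuous. Take $\Theta=\Theta_t$ and $\Theta'=\Theta_{t+s}$ in \eqref{eq:g3}, divide by $s$ and let $s\downarrow0$. For almost every $t<t_0$ this gives
\[
\frac d{dt}\hR(\Theta_t)=\|\be_t\|\frac d{dt}\|\be_t\|\le-\tfrac34\|\nabla\hR(\Theta_t)\|^2 .
\]
Applying \eqref{eq:g2} to both factors $\|\nabla\hR\|$, or to only one, we obtain
\[
\frac d{dt}\hR(\Theta_t)\le-\tfrac{32}{27}\mu^2\,\hR(\Theta_t),\qquad
\frac d{dt}\|\be_t\|\le-\tfrac23\mu\,\|\dot\Theta_t\| .
\]
(Where $\be_t=0$, both sides of the second inequality vanish.) Integrating the second inequality bounds the length of the path:
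\begin{equation}\label{eq:length}
\int_0^{t_0}\|\dot\Theta_t\|\,dt\le\frac{3\|\be_0\|}{2\mu}\le\frac34\tau .
\end{equation}
The path therefore cannot reach the boundary of $\cB$, and $t_0=\infty$. Since $\mu^2=L\lambda_n/2$, the first inequality proves the theorem.
\end{proof}

\begin{remark}
The only property of $\nabla\hR$ that we use is \eqref{eq:g1}. The classical gradient satisfies it wherever $\bq$ is differentiable, and it is preserved by limits and convex combinations. So all results also hold if $\nabla\hR$ is read as a Clarke subgradient.
\end{remark}

\section{Generalization}\label{sec:gen}
Throughout this section we assume \eqref{eq:depth} and \eqref{eq:gram}. Put $A^+=A^T(AA^T)^{-1}$, so that $AA^+=I$ and $\|A^+\|\le1/\mu$.

\subsection{The reference model}
The random feature model is $\tf(\bx;\ba)=\ba^T\bg_0(\bx)$. Its GD path solves $\frac d{dt}\ta_t=-A^T(A\ta_t-\by)$ with $\ta_0=0$. Thus
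\[
\ta_t=\big(I-e^{-tA^TA}\big)\ba^*,\qquad \ba^*=A^+\by .
\]
As in \cite{arora}, the relevant quantity is $\|\ba^*\|^2=\by^T(AA^T)^{-1}\by$.

\begin{lemma}\label{lem:rf}
Under Assumption~\ref{ass:target}, $\|\ta_t\|^2\le2\gamma^2/L$ and $\|A\ta_t-\by\|^2\le\gamma^2/(Lt)$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $\bv=(AA^T)^{-1}\by$, so that $\ba^*=A^T\bv$. By the reproducing property and \eqref{eq:gram},
\[
\|\ba^*\|^2=\bv^T\by=\Big\langle f^*,\frac1{\sqrt n}\sum_iv_ik(\bx_i,\cdot)\Big\rangle_{\cH_k}
\le\gamma\sqrt{\bv^TK\bv}\le\gamma\sqrt{2/L}\,\|\ba^*\| .
\]
Hence $\|\ta_t\|^2\le\|\ba^*\|^2\le2\gamma^2/L$. The second claim follows because $\by-A\ta_t=Ae^{-tA^TA}\ba^*$ and $se^{-2ts}\le1/(2t)$ for $s\ge0$.
\end{proof}

\subsection{The difference between the two models}
\begin{theorem}\label{thm:close}
On the event \eqref{eq:gram}, for all $t\ge0$ and $\bx\in\Sp$,
\[
|f(\bx;\Theta_t)-\tf(\bx;\ba_t)|\lesssim\frac1{\lambda_n^3L^2},\qquad
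|f(\bx;\Theta_t)-\tf(\bx;\ta_t)|\lesssim\frac1{\lambda_n^2L}.
\]
\end{theorem}

The first estimate improves the bound $\lambda_n^{-3}L^{-3/2}$ of \cite[Theorem 6.6]{emww}. The second compares the two GD paths themselves.

\begin{proof}
By \eqref{eq:g1} and Theorem~\ref{thm:opt}, $\dot\Theta_t=-A^T\be_t+\bxi_t$ with $\|\bxi_t\|\le\eps e^{-\mu^2t/2}$. Hence
\[
\int_0^\infty\|\bxi_t\|\,dt\le\beta:=\frac{\eps\tau}\mu=\frac{864}{\lambda_n^2L^{3/2}} .
\]
Only $\bxi_t$ moves $B$, $C$ and $\br$. So $\Theta_t$ is within distance $\beta$ of the point $(\ba_t,B_0,0,0)\in\cB$, at which $Q=0$. Proposition~\ref{pro:key} gives $|Q(\bx;\Theta_t)|\le\eps\beta$, which is the first estimate.

Next let $\bq_t=\bq(\Theta_t)$ and $\bu_t=\ba_t-\ta_t+A^+\bq_t$. Then $\bu_0=0$ and $A\bu_t=\be_t-(A\ta_t-\by)$. Therefore
\[
\dot\bu_t=-A^TA\bu_t+\bxi_t^{a}+A^+\dot\bq_t ,
\]
where $\bxi_t^a$ is the $\ba$-component of $\bxi_t$. By \eqref{eq:length}, $\int_0^\infty\|A^+\dot\bq_t\|\,dt\le\beta$. Since $A^TA\succeq0$, we get $\|\bu_t\|\le2\beta$ and $\|\ba_t-\ta_t\|\le3\beta$. The second difference is thus at most $(\eps+3\sqrt L)\beta\le4\sqrt L\,\beta$.
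\end{proof}

\subsection{The population risk}
The risk of a linear model is a quadratic form in its coefficients. So it is enough to compare empirical and true second moments in Hilbert--Schmidt norm, a standard device for kernel methods \cite{rbd}.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\rho_n$ be the empirical measure of the sample, $\nu=\rho-\rho_n$ and $\bar\rho=(\rho+\rho_n)/2$. Define
\[
\Psi(\bx)=\big(\bw\mapsto\phi_{\bw}(\bx),\,f^*(\bx)\big)\in L^2(\pi_0)\oplus\RR,\qquad
\psi(\bx)=\big(\bg_0(\bx)/\sqrt N,\,f^*(\bx)\big)\in\RR^{mN+1}.
\]
Both have squared norm at most $2$ almost surely. Put
\[
D(\psi)=\Big\|\int\psi\otimes\psi\,d\nu\Big\|_{\rm HS}^2
=\iint\langle\psi(\bx),\psi(\bx')\rangle^2\,d\nu(\bx)\,d\nu(\bx'),
\]
and define $D(\Psi)$ in the same way. By Lemma~\ref{lem:conc}, $D(\Psi)\le4c(\delta)^2/n$ with probability at least $1-\delta$ over the sample. This event does not involve $L$. Fix such a sample, and any $L$ satisfying \eqref{eq:depth}.

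Let $\hat k(\bx,\bx')=\bg_0(\bx)^T\bg_0(\bx')/N$, the average of the functions $\phi_{\bw_j}(\bx)\phi_{\bw_j}(\bx')$. By Lemma~\ref{lem:conc}, with probability at least $1-2\delta$ over $\Theta_0$ we have both \eqref{eq:gram} and $\|\hat k-k\|_{L^2(\bar\rho\otimes\bar\rho)}\le\lambda_n/4\le1/(4n)$. The integrands of $D(\psi)$ and $D(\Psi)$ differ by at most $4|\hat k-k|$, and $|\nu|\le2\bar\rho$. Hence
\[
D(\psi)\le D(\Psi)+16\|\hat k-k\|_{L^2(\bar\rho\otimes\bar\rho)}\le8c(\delta)^2/n .
\]
Now $\tf(\cdot;\ta_t)-f^*=\bv^T\psi$ with $\bv=(\sqrt N\ta_t,-1)$. By Lemma~\ref{lem:rf}, $\|\bv\|^2\le3\gamma^2$ and
\[
\|\tf(\cdot;\ta_t)-f^*\|_{L^2(\rho)}^2
=\|A\ta_t-\by\|^2+\int(\bv^T\psi)^2\,d\nu
\le\frac{\gamma^2}{Lt}+3\gamma^2\sqrt{D(\psi)} .
\]
The second estimate of Theorem~\ref{thm:close} and the triangle inequality finish the proof.
\end{proof}

\section{Discrete Time Analysis}\label{sec:discrete}
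Lemma~\ref{lem:grad} holds for finite increments, so it also applies to the iteration $\Theta_{t+1}=\Theta_t-\eta\nabla\hR(\Theta_t)$. The next result contains \cite[Theorem 7.1]{emww}, where $\eta\lesssim\lambda_n/L$ is required.

\begin{theorem}
Assume \eqref{eq:depth} and $0<\eta\le1/(5L)$. With probability at least $1-\delta$ over $\Theta_0$,
\[
\hR(\Theta_t)\le\Big(1-\frac{\lambda_n\eta L}4\Big)^t\,\hR(\Theta_0),\qquad t=0,1,2,\dots
\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:gram}. We show by induction that
\begin{equation}\label{eq:ind}
\|\Theta_t-\Theta_0\|\le\tfrac9{10}\tau\,(1-\|\be_t\|),
\end{equation}
which is true for $t=0$. Suppose it holds at step $t$, and let $G=\|\nabla\hR(\Theta_t)\|$. We may assume $\be_t\ne0$, as otherwise the iteration has stopped.

Since $\|A\|+\eps\le\frac{10}9\sqrt L$, \eqref{eq:g1} and \eqref{eq:small} show that the step has length $\eta G\le\frac29\tau\|\be_t\|$. Hence $\Theta_{t+1}\in\cB$ and $\|\be_{t+1}-\be_t\|\le\frac{10}9\sqrt L\,\eta G$. By \eqref{eq:g3},
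\begin{align*}
\hR(\Theta_t)-\hR(\Theta_{t+1})
&=-\langle\be_t,\be_{t+1}-\be_t\rangle-\tfrac12\|\be_{t+1}-\be_t\|^2\\
&\ge\big(\tfrac34-\tfrac{50}{81}\eta L\big)\eta G^2\ge\tfrac58\eta G^2 .
\end{align*}
The left side is at most $\|\be_t\|(\|\be_t\|-\|\be_{t+1}\|)$. Applying \eqref{eq:g2} to one factor $G$ gives $\eta G\le\frac9{10}\tau(\|\be_t\|-\|\be_{t+1}\|)$, which proves \eqref{eq:ind} at step $t+1$. Applying it to both factors gives $\frac58\eta G^2\ge\frac{40}{81}\lambda_n\eta L\,\hR(\Theta_t)$, which proves the rate.
\end{proof}

\section{Conclusion}
Near its initialization, the network of \cite{emww} is a two-layer network with $m(L-1)$ neurons, coupled by a matrix of norm at most $1/2$. Convergence, closeness to the random feature model and generalization all follow from the resulting Lipschitz estimate.

The proof also shows what the long skip-connections do: they leave only one diagonal of blocks $B^{(l)}C^{(l-1)}$ in $W$. In a standard ResNet all blocks $B^{(l)}C^{(j)}$ with $j<l$ are present. The corresponding bound on $\|W\|$ is then of order $\tau\sqrt L=\sqrt{8/\lambda_n}$, so the argument given here does not cover that model.

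\appendix
\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
McDiarmid's inequality \cite{mcd} says the following. If $Z$ is a function of $M$ independent variables, and changing any one of them changes $Z$ by at most $\Delta$, then $\PP(Z>\EE Z+s)\le\exp\big(-2s^2/(M\Delta^2)\big)$ for $s>0$.

Let $Z=\|M^{-1}\sum_jX_j-\EE X_1\|$. By independence, $\EE Z\le(\EE Z^2)^{1/2}\le b/\sqrt M$. The lemma follows on taking $\Delta=2b/M$ and $s=b\sqrt{2\ln(1/\delta)/M}$. \qed

\end{document}
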